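# On the tolerance of simulated annealing to energy errors under temperature-dependent communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic continuation is simulated annealing in which both the energy and the communication mechanism depend on the temperature $\tau$. Its convergence theory assumes that the energy tends to the function to be minimized, and does not say how large a residual error can be afforded.

We compute this tolerance for every target energy on a finite set, as the root of an explicit recursion on the energy levels. It is a worst case over communication mechanisms that are nearly symmetric, can rest in place, and propose the moves of a connected graph with probability at least $e^{-\lambda/\tau}$, where $\lambda$ is a large constant. Below the tolerance, slow logarithmic cooling converges, and we find its exact worst-case exponent. At or above it, every strictly decreasing cooling schedule can fail. For the energy levels $0,1,\dots,k$, the tolerance is $2^{-k}$, whereas it is at least $1/(2k)$ if either the energy or the communication is held fixed.

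## 1. Introduction

Let $U$ be a non-constant energy function to be minimized over a finite set $E$. We normalize its minimum to zero, write $E_{\inf}$ for the set of global minima, and label the other states so that
$$F:=E\setminus E_{\inf}=\{1,\dots,k\},\qquad u_i:=U(i),\qquad 0<u_1\le\dots\le u_k .$$
A stochastic continuation (SC) process is specified by energies $(U_\tau)_{\tau>0}$ and Markov matrices $(q_\tau)_{\tau>0}$, called the continuation and communication schemes. It consists of the Markov matrices $Q_\tau$ with off-diagonal entries
$$Q_\tau(x,y)=q_\tau(x,y)\exp\big(-\tau^{-1}(U_\tau(y)-U_\tau(x))^+\big). \tag{1}$$
Given a cooling sequence $\tau_n\downarrow0$, the algorithm is the Markov chain $(X_n)$ whose $n$th transition is $Q_{\tau_n}$. Its performance is measured by
$$M(n)=\max_{x\in E}P(X_n\in F\mid X_0=x).$$

Simulated annealing (SA) is the case $U_\tau=U$, $q_\tau=q$, with $q$ symmetric and irreducible. Let $\Delta(q)=\{(x,y):x\ne y,\ q(x,y)>0\}$. The depth $h_U(x)$ is the least $d$ such that some path in $(E,\Delta(q))$ joins $x$ to $E_{\inf}$ without exceeding the energy $U(x)+d$. Set
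$$H_U=\max_{x\in F}h_U(x),\qquad D_U=\max_{x\in F}\frac{h_U(x)}{U(x)} .$$
For SA, Hajek (1988) proved that $M(n)\to0$ under the logarithmic schedule
$$\tau_n=\tau_0/\ln(n+1) \tag{2}$$
when $\tau_0>H_U$. Catoni (1992) proved that the best convergence exponent at a finite horizon is $1/D_U$, and that exponential cooling attains it.

The first results on temperature-dependent energies require either $\|U_\tau-U\|=O(\tau)$ (Del Moral and Miclo, 1999; Robini et al., 2007) or polynomially small increments $\|U_{\tau_n}-U_{\tau_{n-1}}\|$ (Frigerio and Grillo, 1993; Löwe, 1996). Here and below, $\|\cdot\|$ is the maximum norm. Robini and Reissman (2011) removed these restrictions. They assume that $U_\tau\to U$, that $q_\tau$ tends to an irreducible matrix $q$ with symmetric support, and that
$$q(x,y)=0\ \Longrightarrow\ q_\tau(x,y)^\tau\to\mathbf 1_{\{x=y\}} . \tag{3}$$
They then obtain exponents arbitrarily close to $1/D_U$ with piecewise-constant cooling. Work on noisy energies (Gelfand and Mitter, 1989; Gutjahr and Pflug, 1996; Bouttier and Gavra, 2019) also lets the errors vanish, and keeps the communication fixed.

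Robini and Reissman regard $U_\tau\to U$ as an obviously necessary condition. Yet if $q_\tau$ is symmetric and irreducible, the invariant measure of $Q_\tau$ concentrates on $E_{\inf}$ as soon as $\limsup\|U_\tau-U\|<u_1/2$. This suggests our question: *how accurate must the energy be when the communication is also free to vary?* To our knowledge it has not been considered.

The answer is a threshold $\delta_U$ between $2^{-k}u_1$ and $u_1/(2k)$, and both extremes occur. Section 2 defines $\delta_U$ and the class of schemes considered. Section 3 gives matching upper and lower estimates for products of nearly reversible matrices. Section 4 contains the main result, Theorem 1: errors below $\delta_U$ are harmless throughout the class, and errors of size $\delta_U$ are not, provided that the guaranteed connectivity is weak enough and the cooling is strictly decreasing. For vanishing errors, the same estimates give the exponent $1/D_U$ itself, with no tuning of the schedule and without convergence of $q_\tau$ (Theorem 2).

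## 2. Definitions and basic ideas

Fix a symmetric irreducible Markov matrix $q$. For $\delta,\lambda\ge0$, let $\mathcal C(\delta,\lambda)$ be the class of SC processes such that, as $\tau\to0$,

**(B1)** $\|U_\tau-U\|\le\delta+o(1)$;

**(B2)** $q_\tau(x,y)\le e^{o(1/\tau)}q_\tau(y,x)$ and $q_\tau(x,x)\ge e^{-o(1/\tau)}$ for all $x,y$;

**(B3)** $q_\tau(x,y)\ge e^{-(\lambda+o(1))/\tau}$ for all $(x,y)\in\Delta(q)$.

Neither scheme needs to converge, and $q_\tau$ may propose moves outside $\Delta(q)$.

Starting from $a_k=\ell_k=2\delta$, define for $i=k-1,\dots,1$
$$a_i=\ell_{i+1}+a_{i+1},\qquad \ell_i=\ell_{i+1}+\min\{a_{i+1},\,u_{i+1}-u_i\}. \tag{4}$$
We call $\Psi_U(\delta):=a_1=2\delta+\ell_2+\dots+\ell_k$ the *amplified error*. Each $\ell_i$ is continuous and nondecreasing in $\delta$, and $2\delta\le\ell_i\le a_i$. Hence $\Psi_U$ is continuous, $\Psi_U(\delta)-2\delta$ is nondecreasing, and
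$$2k\delta\le\Psi_U(\delta)\le2^k\delta. \tag{5}$$
The *tolerance* $\delta_U$ is the unique solution of
$$\Psi_U(\delta_U)=u_1 .$$

Suppose for instance that distinct values of $U$ differ by at least $u_1$, and let $m_1,\dots,m_r$ be the multiplicities of its positive values in increasing order. At $\delta=\delta_U$, all the $a_i$ are at most $u_1$. So $\ell_i=a_i$ if $u_{i+1}>u_i$, and $\ell_i=\ell_{i+1}$ otherwise. It follows that
$$\delta_U=\frac{u_1}{2\,m_1(m_2+1)\cdots(m_r+1)} .$$
In particular, $\delta_U=2^{-k}$ for $U(x)=x$ on $\{0,\dots,k\}$.

The idea behind (4) is as follows. Consider the density of the law of $X_n$ with respect to $e^{-U/\tau}$. An error $\delta$ can create a density ratio $L=e^{2\delta/\tau}$ between two communicating states. A state of higher energy, connected to each of them in turn, shuttles mass between them and raises the ratio to $L^2$. A still higher state can serve both legs of this journey, which gives $L^4$, and so on. The minimum in (4) records that a shuttle cannot deliver more mass than it holds.

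This is a stochastic pump in the sense of Rahav et al. (2008), and the doubling recalls the pebble game of Bennett (1989). It depends on rerouting the same states many times. When the communication is frozen, the amplification is at most linear in $k$.

**Proposition 1.** *Assume that $q_\tau\to q$, that $\Delta(q_\tau)=\Delta(q)$ for small $\tau$, and that (B1) holds with $\delta<u_1/(2k)$. Then $M(n)\to0$ under (2) for all large enough $\tau_0$.*

**Proof.** Let $\delta<\delta_1<\delta_2<u_1/(2k)$, $\beta=1/\tau_n$, $\pi=e^{-\beta U}$ and $\kappa=e^{2\beta\delta_2}$. Let $Q,Q'$ be any two transition matrices used at times in $(n/2,n+1]$. For $(x,y)\in\Delta(q)$, put $v=U(y)-U(x)-2\delta_1$. For large $n$,
$$Q(x,y)\le e^{-\beta v^+},\qquad Q'(y,x)\ge\tfrac12q(y,x)e^{-\beta(-v)^+},$$
and therefore $\pi(x)Q(x,y)\le\kappa\,\pi(y)Q'(y,x)$.

Consider an interval of at most $R$ times in $[n/2,n]$, with the chain in $E_{\inf}$ at the first of them. Let $\eta(x)$ be the expected number of visits to $x$ during the interval. The chain leaves a nonempty set $A\subset F$ no more often than it enters it. So some edge with $y\in A$ and $x\notin A$ satisfies $\eta(y)/\pi(y)\le\kappa\,\eta(x)/\pi(x)$. Starting from $A=F$ and removing such states $y$ one at a time, we get
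$$\eta(F)\le\xi R,\qquad \xi:=k\kappa^ke^{-\beta u_1}.$$

Suppose that the last visit to $E_{\inf}$ in $[n/2,n]$ occurs in $(n-2R,n-R]$. Then the first visit to $E_{\inf}$ in $[n/2,n]\cap(n-2R,n]$ is followed by at least $R$ visits to $F$ up to time $n$. By the strong Markov property and Markov's inequality, this has probability at most $2\xi$. Summing over $R=1,2,4,\dots$ gives $O(\xi\ln n)=o(1)$.

Finally, from any state, $E_{\inf}$ is reached within $k$ steps with probability at least $e^{-C\beta}$, for a constant $C$. If $\tau_0>C$, the probability of no visit to $E_{\inf}$ in $[n/2,n]$ tends to zero. ∎

## 3. Nearly reversible Markov chains

Throughout this section, $\beta,\delta>0$ are fixed, $\pi=e^{-\beta U}$ is not normalized, and $L=e^{2\beta\delta}$. We consider Markov matrices $P$ satisfying
$$8\,\pi(x)P(x,y)\le L\,P(x,x)\,\pi(y)P(y,x)\qquad(x\ne y), \tag{6}$$
and ask how far their products can drive a measure from $\pi$. This is a stability problem in the sense of Saloff-Coste and Zúñiga (2010). For constant $\pi$, conditions of this type appear in the theory of balanced chains (Hendrickx and Tsitsiklis, 2013; Touri and Nedić, 2014). Here the ratios of $\pi$ are exponentially large in $\beta$, and we need the exact exponential order.

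When $P$ preserves $\pi$, it is classical that $\max_A(\mu(A)-\pi(A))$ does not increase under $\mu\mapsto\mu P$. We replace $\pi(A)$ by a non-additive set function adapted to (6). In Propositions 2–4 we assume that $L\ge8$.

Write $\pi_i=\pi(i)$, $r_i=e^{\beta\ell_i}\ge L$ and $T_i=e^{\beta a_i}$. By (4), $r_k=T_k=L$ and
$$T_i=L\prod_{j>i}r_j,\qquad r_i=\min\{T_i,\ r_{i+1}\pi_i/\pi_{i+1}\}\quad(i<k). \tag{7}$$
For $B\subset F$, let
$$\theta(B)=\prod_{i\in B}r_i,\qquad f(B)=\sum_{i\in B}\pi_i\,\theta(B\cap[1,i]).$$

**Proposition 2.** *We have $f(F)\le k\pi_1T_1$. Moreover, for $B\subset F$,*
$$f(B)-f(B\setminus\{x\})\le2\,\theta(B)\,\pi_x\qquad(x\in B), \tag{8}$$
$$f(B\cup\{y\})-f(B)\ge\tfrac12L\,\theta(B)\,\pi_y\qquad(y\in F\setminus B). \tag{9}$$

**Proof.** Using $r_j\le r_{j+1}\pi_j/\pi_{j+1}$ for $j<i$, and then $r_i\le T_i$, we find
$$\pi_ir_1\cdots r_i\le\pi_1r_2\cdots r_i\,T_i=\pi_1T_1 .$$
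This bounds each term of $f(F)$.

The left side of (8) is at most $\pi_x\sum_{i\in B,\,i\ge x}\theta(B\cap[1,i])$. This sum is at most $2\theta(B)$, because every $r_i\ge2$.

For (9), we first show by downward induction on $y$ that
$$L\,\theta(B)\le\frac{r_y}{\pi_y}\big(\pi_y+f(B)\big)\qquad\text{for all }B\subset\{y+1,\dots,k\}. \tag{10}$$
If $r_y=T_y$, and in particular if $y=k$, this follows from (7). Otherwise $r_y/\pi_y=r_{y+1}/\pi_{y+1}$. If $y+1\notin B$, then (10) follows from the induction hypothesis and $\pi_{y+1}\le\pi_y$. If $y+1\in B$, put $B'=B\setminus\{y+1\}$. Then
$$L\theta(B)=r_{y+1}L\theta(B')\le\frac{r_y}{\pi_y}\,r_{y+1}\big(\pi_{y+1}+f(B')\big)=\frac{r_y}{\pi_y}f(B),$$
which proves (10).

Now split an arbitrary $B\not\ni y$ into its parts $B^-$ below $y$ and $B^+$ above $y$. Then
$$f(B\cup\{y\})-f(B)=\theta(B^-)\big(r_y\pi_y+(r_y-1)f(B^+)\big)\ge\tfrac12\theta(B^-)\,r_y\big(\pi_y+f(B^+)\big),$$
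and (10) applied to $B^+$ gives (9). ∎

Define the *excess* of a measure $\mu$ on $E$ by
$$\Phi(\mu)=\max_{A\subset F}\big(\mu(A)-g(A)\big),\qquad g(A)=f(F)-f(F\setminus A).$$
Let $\Gamma=T_1^2=e^{2\beta\Psi_U(\delta)}$. Since $2\theta(F)=2r_1T_1/L\le\Gamma$, Proposition 2 gives $\pi(A)\le g(A)\le\Gamma\pi(A)$. Thus $0\le\Phi(\mu)\le\mu(E)$, and $\Phi(\mu)=0$ when $\mu\le\pi$. Also,
$$\mu(F)\le k\pi_1T_1+\Phi(\mu),\qquad\sum_{x\in F}\big(\mu(x)-\Gamma\pi(x)\big)^+\le\Phi(\mu). \tag{11}$$

**Proposition 3.** *Let $P$ satisfy (6), let $\mu(E)\le1$, and let $A$ attain the maximum in $\Phi(\mu P)$. Then*
$$\Phi(\mu P)\le\Phi(\mu)-\sum_{y\in A}\pi(y)P(y,E\setminus A).$$

**Proof.** Put $\nu=\mu P$, $B=F\setminus A$, $s=L\theta(B)/4\ge1$ and $p(y)=P(y,E\setminus A)$.

For $x\in B$, comparing $A$ with $A\cup\{x\}$ and using (8) gives $\nu(x)\le2\theta(B)\pi(x)$. The same bound holds on $E_{\inf}$, where $\pi=1$. Since $\mu(x)P(x,x)\le\nu(x)$, condition (6) yields
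$$\mu(x)P(x,y)\le s\,\pi(y)P(y,x)\qquad(x\notin A,\ y\in A).$$
Therefore
$$\nu(A)\le\sum_{y\in A}\big[\mu(y)(1-p(y))+s\pi(y)p(y)\big]\le\sum_{y\in A}\big[\max\{\mu(y),2s\pi(y)\}-s\pi(y)p(y)\big].$$

Let $A'=\{y\in A:\mu(y)<2s\pi(y)\}$. Adding the elements of $A'$ to $B$ one at a time, we get from (9)
$$2s\,\pi(A')\le f(B\cup A')-f(B)=g(A)-g(A\setminus A').$$
Hence
$$\nu(A)-g(A)\le\mu(A\setminus A')-g(A\setminus A')-s\sum_{y\in A}\pi(y)p(y),$$
and the claim follows. ∎

To make the excess decay, we add a connectivity condition with a parameter $b\in(0,1]$:
$$\pi(x)P(x,y)\ge b\min\{\pi(x),\pi(y)\}\qquad\text{for }(x,y)\in\Delta(q). \tag{12}$$

**Proposition 4.** *Let $P_1,\dots,P_R$ satisfy (6) and (12). Let $t,\Lambda\ge1$ and $d\ge0$, and suppose that $\mu(E)\le1$ and $\mu\le\Lambda t\pi$. Then $\nu=\mu P_1\cdots P_R$ satisfies $t\,\Phi(\nu/t)\le\xi$, where*
$$\xi=\exp\Big(-\frac{R\,b\,e^{-\beta d}}{2k\Gamma\Lambda}\Big)+k\Gamma\Lambda t\max\{\pi(z):z\in F,\ h_U(z)>d\}$$
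*and $\max\emptyset=0$. In particular, truncating $\nu$ to $\min\{\nu,\Gamma t\pi\}$ removes mass at most $\xi$.*

**Proof.** Let $\mu_n=\mu P_1\cdots P_n$. By Proposition 3, $\Phi(\mu_n/(\Lambda t))=0$ for all $n$. So $\mu_n\le\Gamma\Lambda t\pi$ on $F$, by (11).

The sequence $e_n=\Phi(\mu_n/t)$ is nonincreasing, with $e_0\le1/t$, and we may assume that $e_R>0$. For $1\le n\le R$, a set $A_n$ attaining $e_n$ is then nonempty. If $z_n$ has least energy in $A_n$, we have
$$e_n\le k\Gamma\Lambda\,\pi(z_n).$$
This proves the bound if $h_U(z_n)>d$ for some $n$.

Otherwise, for each $n$, some path from $z_n$ to $E_{\inf}$ leaves $A_n$ through an edge whose ends have energy at most $U(z_n)+d$. By Proposition 3 and (12),
$$e_{n-1}-e_n\ge b\,e^{-\beta d}\pi(z_n)\ge w\,e_n,\qquad w:=\frac{b\,e^{-\beta d}}{k\Gamma\Lambda}\le1 .$$
Thus $te_R\le(1+w)^{-R}\le e^{-Rw/2}$. The last assertion follows from (11), since $\nu\le\pi$ on $E_{\inf}$. ∎

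We now show that the factor $T_1$ in (11) can be attained, up to a constant. Fix $p\in(0,1/2]$. For $x\ne y$, let $q^{xy}$ be the symmetric Markov matrix whose only positive off-diagonal entries are $q^{xy}(x,y)=q^{xy}(y,x)=p$. The *move* $x\to y$ is the matrix (1) with temperature $1/\beta$, communication $q^{xy}$ and energy $U+\delta\mathbf 1_x-\delta\mathbf 1_y$.

We write $\rho=\mu/\pi$ for the density of the current law $\mu$. The move $x\to y$ carries the net mass
$$p\,\min\{\pi(x),L\pi(y)\}\,\big(\rho(x)-\rho(y)/L\big)$$
from $x$ to $y$ and affects no other state. Consequently,
$$\text{if }\rho(x)\ge t\text{ and }\rho(y)<Lt/2,\text{ the move raises }\rho(y)\text{ by at least }p\pi_kt/2. \tag{13}$$
Put $Y=2L/(p\pi_k)$.

**Proposition 5.** *There is a constant $c>0$, depending only on $k$, with the following property. Let $1\le i\le k$ and $S=\{i+1,\dots,k\}$, let $x,y\in E\setminus S$ be distinct, and let $t>0$. From any initial law, some sequence of at most $(kY)^{k-i+1}$ moves achieves*
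$$\rho(x)<t\qquad\text{or}\qquad\rho(y)\ge c\,t\,T_i .$$
*Each move carries a nonnegative net mass from a state in $\{x\}\cup S$ to a state in $S\cup\{y\}$.*

**Proof.** For $i=k$, repeat the move $x\to y$ as long as the hypothesis of (13) holds. This gives the result with $c=1/2$.

Let $i<k$, and suppose that the result holds for all larger indices with a constant $c\le1/2$. Define
$$t_{i+1}=c\,t\,T_{i+1},\qquad t_{j+1}=\frac{c}{2k}\,t_j\min\Big\{T_{j+1},\frac{\pi_j}{\pi_{j+1}}\Big\}\quad(i<j<k).$$
By (4), the minimum equals $r_j/r_{j+1}$. Since $r_k=L$ and $T_i=T_{i+1}r_{i+1}$, we get $Lt_k/2=c'tT_i$, where $c'\le c$ depends only on $c$, $i$ and $k$. Note also that $t_{j+1}\pi_{j+1}\le t_j\pi_j/(2k)$.

We repeat the following round.

1. Apply the case $i+1$ to the pair $(x,i+1)$ with level $t$. If $\rho(x)<t$ afterwards, stop. Otherwise $\rho(i+1)\ge t_{i+1}$.

2. Suppose that $\rho(j)\ge t_j$ with $i<j<k$. Apply the case $j+1$ to the pair $(j,j+1)$ with level $t_j/2$. One possible outcome is $\rho(j+1)\ge ct_jT_{j+1}/2\ge t_{j+1}$. In the other, $j$ has lost mass at least $t_j\pi_j/2$ to $\{j+1,\dots,k\}$, so some $j'>j$ holds mass at least $t_j\pi_j/(2k)\ge t_{j'}\pi_{j'}$. In both cases $\rho(j')\ge t_{j'}$ for some $j'>j$. Continue from $j'$ until $\rho(k)\ge t_k$.

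3. If $\rho(y)\ge Lt_k/2$, stop. Otherwise perform the move $k\to y$.

Only step 3 affects $y$. By (13), the procedure stops within $2+L/(p\pi_k)\le Y$ rounds, and then the conclusion holds with $c'$. Each round uses at most $k-1$ applications of the induction hypothesis and one further move, which gives the bound on the length. ∎

Let $\sigma=c\pi_1T_1$. Apply Proposition 5 with $i=y=1$ and $t=1/(|E|+\sigma)$, taking each $x\in E_{\inf}$ in turn. We call the resulting sequence of at most $|E|(kY)^k$ moves a *sweep*. No global minimum gains mass during a sweep. Either state $1$ holds mass at least $\sigma t$ at some point, or every global minimum ends with mass less than $t$. In both cases, the final law satisfies
$$\mu(F)\ge\frac{\sigma}{|E|+\sigma},\qquad\sigma=c\,e^{\beta(\Psi_U(\delta)-u_1)} . \tag{14}$$

## 4. Exact tolerance of stochastic continuation

To apply Section 3, consider a process in $\mathcal C(\delta,\lambda)$ and let $\pi=e^{-\beta U}$. If $\|\tau^{-1}U_\tau-\beta U\|\le\eta$, then (1), (B2) and (B3) give, as $\tau\to0$,
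$$\begin{aligned}\pi(x)Q_\tau(x,y)&\le e^{2\eta+o(1/\tau)}\,Q_\tau(x,x)\,\pi(y)Q_\tau(y,x)&&(x\neq y),\\ \pi(x)Q_\tau(x,y)&\ge e^{-2\eta-(\lambda+o(1))/\tau}\min\{\pi(x),\pi(y)\}&&((x,y)\in\Delta(q)).\end{aligned} \tag{15}$$

Our main result says that, in the worst case, an error $\delta$ reduces the energy gap $u_1$ by exactly $\Psi_U(\delta)$.

**Theorem 1.** *Let $\delta,\lambda\ge0$.*

*(i) If $\delta<\delta_U$ and $\tau_0>H_U+\lambda+5\Psi_U(\delta)$, then under (2) every process in $\mathcal C(\delta,\lambda)$ satisfies*
$$\liminf_{n\to\infty}\,-\frac{\ln M(n)}{\ln n}\ \ge\ \frac{u_1-\Psi_U(\delta)}{\tau_0}\ >0 .$$

*Assume in addition that $\lambda>(2k+1)u_k$.*

*(ii) For $\delta$ and $\tau_0$ as in (i), some process in $\mathcal C(\delta,\lambda)$ satisfies*
$$\lim_{n\to\infty}-\frac{\ln M(n)}{\ln n}=\frac{u_1-\Psi_U(\delta)}{\tau_0}.$$

*(iii) Let $\delta\ge\delta_U$. For every strictly decreasing cooling sequence, some process in $\mathcal C(\delta,\lambda)$ satisfies $M(n)\not\to0$. For the sequence (2) with $\tau_0>\lambda$, it can be chosen so that $M(n)\to1$.*

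*The processes in (ii) and (iii) have $q_\tau$ symmetric and irreducible for every $\tau$.*

**Proof.** (i) Choose $\delta'>\delta$, $\lambda'>\lambda$ and $\varepsilon>0$ such that
$$\tau_0>H_U+\lambda'+5\Psi_U(\delta')+\varepsilon .$$
We use Section 3 with the parameters $\beta=1/\tau_n$ and $\delta'$. Let $J=\lceil u_k/\varepsilon\rceil$ and $R=\lfloor n/(2J)\rfloor$. Divide the last $JR$ transitions up to time $n$ into $J$ blocks of length $R$. Their inverse temperatures are $\beta+O(1)$. By (15), for large $n$ they satisfy (6) and (12) with $b=e^{-\beta(\lambda'+2\delta')}$.

Put $t_j=e^{\varepsilon\beta(J-j)}$ and $\Lambda=\Gamma e^{\varepsilon\beta}$. The law at the start of the first block is at most $\Gamma t_0\pi$, because $t_0\pi\ge1$. Suppose that the measure entering block $j$ is at most $\Gamma t_{j-1}\pi=\Lambda t_j\pi$. Proposition 4, with $t=t_j$ and $d=H_U$, lets us truncate the outgoing measure at $\Gamma t_j\pi$ with a loss of at most
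$$\xi=\exp\Big(-\frac R{2k}\,e^{-\beta(H_U+\lambda'+2\delta'+4\Psi_U(\delta')+\varepsilon)}\Big).$$
Since $2\delta'\le\Psi_U(\delta')$ and $R$ is of order $e^{\beta\tau_0}$, this is smaller than every power of $1/n$.

In the last block $t_J=1$, so the outgoing measure has excess at most $\xi$. By (11), whatever the initial state,
$$P(X_n\in F)\le k\,e^{-\beta(u_1-\Psi_U(\delta'))}+J\xi .$$
Letting $\delta'\downarrow\delta$ proves (i).

(ii) and (iii). The classes increase with $\delta$, so we may assume that $\delta\le\delta_U$. Then $2\delta\le u_k$. Fix a strictly decreasing cooling sequence and an initial state. For $j\ge0$, let
$$I_j=\{n:j\le1/\tau_n<j+1\},\qquad\varepsilon_j=\tfrac12e^{-\lambda j}.$$

During $I_j$ with $j\ge1$, we use the moves with parameters $\beta=j$, $\delta_j=\delta+j^{-1/2}$ and $p=1/2$. To perform the move $x\to y$ at time $n\in I_j$, set
$$U_{\tau_n}=j\tau_n\,(U+\delta_j\mathbf 1_x-\delta_j\mathbf 1_y),\qquad q_{\tau_n}=(1-\varepsilon_j)\,q^{xy}+\varepsilon_jq . \tag{16}$$
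An *idle* step uses the energy $U$, with the identity matrix in place of $q^{xy}$. The steps in $I_0$ are idle. We also use the idle definition, with $j=\lfloor1/\tau\rfloor$, at temperatures outside the sequence.

Since the $\tau_n$ are distinct, any choice of moves defines a process in $\mathcal C(\delta,\lambda)$ with symmetric irreducible $q_\tau$. Each transition in $I_j$ is within $\varepsilon_j$, in total variation, of the intended move or of the identity.

A sweep in $I_j$ needs at most $K_j=|E|\lceil(kY)^k\rceil$ moves. We have $K_j\le e^{(2ku_k+o(1))j}$, so the assumption on $\lambda$ gives
$$K_j\varepsilon_j=o(e^{-ju_1}). \tag{17}$$
Divide $I_j$ into full intervals of length $K_j$, followed by a shorter remainder of idle steps. On each full interval, perform the sweep designed for the law of the chain at the start of that interval, padded with idle steps.

Let $p_j$ be the lower bound in (14) for the parameters $(j,\delta_j)$. It is at least a constant times $e^{-ju_1}$. By (17), the construction has two properties:

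- At the end of a full interval of $I_j$, we have $P(X_n\in F)\ge p_j-o(e^{-ju_1})$.
- Within any interval of $I_j$, full or not, $P(X_n\in F)$ stays above its initial value minus $o(e^{-ju_1})$.

If $\delta<\delta_U$, then $\ln p_j\sim-j(u_1-\Psi_U(\delta))$. If $\delta=\delta_U$, then $\Psi_U(\delta_j)\ge u_1+2j^{-1/2}$, and so $p_j\to1$.

Under (2) with $\tau_0>\lambda$, the size of $I_j$ is of order $e^{\tau_0j}$, which exceeds $K_j$ for large $j$. Every $n\in I_j$ then lies at most two intervals after the end of a full interval of $I_{j-1}$ or $I_j$. Hence
$$M(n)\ge(1-o(1))\min\{p_{j-1},p_j\},\qquad j\sim\tau_0^{-1}\ln n .$$
Together with (i), this proves (ii). It also proves the second assertion of (iii).

Finally, take $\delta=\delta_U$ and a general sequence. If $|I_j|\ge K_j$ for infinitely many $j$, our process has $\limsup M(n)=1$. Otherwise $\sum_j|I_j|\varepsilon_j<\infty$, by (17). The process with only idle steps, started at state $1$, then stays there forever with probability at least $\prod_j(1-\varepsilon_j)^{|I_j|}>0$. ∎

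In (16), the connectivity vanishes as $\tau\to0$. At the cost of one extra state, the same failure occurs with a communication scheme that converges to an irreducible limit.

**Corollary 1.** *Let $\delta_U$ be the tolerance of $U$ on $E$. Adjoin a state $*$ of energy $(2k+4)u_k$. Let $q^*$ be the Markov matrix whose only positive off-diagonal entries are $q^*(x,*)=q^*(*,x)=1/(2|E|)$ for $x\in E$. For every $\tau_0>(2k+2)u_k$, there is an SC process on $E\cup\{*\}$ with $q_\tau$ symmetric, $q_\tau\to q^*$ and $\limsup\|U_\tau-U\|\le\delta_U$, for which $M(n)\to1$ under (2).*

**Proof.** Repeat the construction with $\delta=\delta_U$ and $\lambda=(2k+2)u_k$. For $j\ge2$, replace the communication matrix in (16) by $(1-1/j)q^*+q^{xy}/j$, and do likewise for idle steps. For $j\le1$, use $U$ and $q^*$.

For large $j$, a jump from $E$ to $*$ has probability at most $e^{-\lambda j}$, while the chain leaves $*$ with probability at least $1/4$ at each step. Thus $P(X_n=*)=O(e^{-\lambda j})$ on $I_j$. Apart from these jumps, a step from $E$ is the intended move with $p=1/(2j)$, or the identity.

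Design each sweep for this value of $p$ and for the law conditioned on $E$. This multiplies $K_j$ by $O(j^k)$, so the error per interval is still $o(e^{-ju_1})$. The rest of the argument is unchanged. ∎

When the error vanishes, Proposition 4 also gives the optimal finite-time exponent of SA. The schedule is exponential, as in Catoni (1992), and does not depend on the landscape.

**Theorem 2.** *Suppose that $D_U>0$. For every process in $\mathcal C(0,0)$, the cooling sequences $\tau_n^N=(\ln N)^{-2n/N}$, $1\le n\le N$, give*
$$\liminf_{N\to\infty}\,-\frac{\ln M(N)}{\ln N}\ge\frac1{D_U}.$$

**Proof.** Let $C=3u_k(2^{k+1}+2)+2$ and $0<\varepsilon<1/C$. Fix $J$ such that $J\varepsilon u_1\ge2+2/D_U$, and put $\beta_j=j\varepsilon\ln N$. For $1\le j\le J$, stage $j$ consists of the times at which $\beta_j\le1/\tau_n^N<\beta_{j+1}$. For large $N$, each stage has length at least $N^{1-\varepsilon}$.

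During stage $j$, we have $\|\tau^{-1}U_\tau-\beta_jU\|\le(\varepsilon u_k+o(1))\ln N$. By (15), conditions (6) and (12) hold with $\beta=\beta_j$ and $L=1/b=N^{3\varepsilon u_k}$. Here the parameter $\delta$ of Section 3 is defined by $L=e^{2\beta_j\delta}$, and (5) gives $\Gamma\le L^{2^k}$.

We apply Proposition 4 with $t=1$, $\Lambda=L^{2^k+1}$, and $d$ defined by $e^{\beta_jd}=N^{1-C\varepsilon}$. A state of depth greater than $d$ has energy greater than $d/D_U$. Hence
$$\xi\le\exp\big(-N^\varepsilon/(2k)\big)+kN^{C\varepsilon-(1-C\varepsilon)/D_U}.$$
Any law entering stage 1 is at most $\Lambda e^{-\beta_1U}$. After stage $j$, we truncate at $\Gamma e^{-\beta_jU}\le\Lambda e^{-\beta_{j+1}U}$, so the proposition applies again at the next stage.

After stage $J$, the truncated measure gives $F$ mass at most $k\Gamma e^{-\beta_Ju_1}\le kN^{C\varepsilon-1/D_U}$. Each later step leads from $E_{\inf}$ to $F$ with probability at most $e^{-\beta_Ju_1/2}\le N^{-1-1/D_U}$. Altogether,
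$$M(N)=O\big(N^{C\varepsilon-(1-C\varepsilon)/D_U}\big),$$
and we let $\varepsilon\to0$. ∎

Theorem 2 also covers every process considered by Robini and Reissman (2011). Under (3), the off-diagonal entries of $q_\tau$ outside $\Delta(q)$ are $o(e^{-C/\tau})$ for every $C$. Moving them to the diagonal gives a process in $\mathcal C(0,0)$. The proof uses only transitions with $1/\tau\ge\varepsilon\ln N$, where the total effect of this change is smaller than every power of $1/N$.

The same reduction extends Proposition 1 to all schemes with $q_\tau\to q$ that satisfy (3), which clarifies the role of that condition. With symmetric communication and vanishing errors, its off-diagonal part is superfluous, by Theorem 2. With persistent errors, it keeps the amplification linear in the number of states, whereas Corollary 1 shows that the amplification can be exponential without it.

The exponential loss requires both schemes to vary. If the communication is frozen, Proposition 1 applies. If $U_\tau$ is a fixed function $W$ with $\|W-U\|<u_1/2$, then every global minimum of $W$ is one of $U$, and Theorem 1(i) applies to $W$ with $\delta=0$.

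Our lower bounds are worst-case statements. The schemes are built for a given strictly decreasing cooling sequence, and they may connect any two states. When $\lambda$ is small, or when the moves are confined to a prescribed graph, errors below $\delta_U$ remain harmless, but we have not determined the exact threshold.
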